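# The Price of an Arbitrary Partition: Round-Optimal Parallel Algorithms for Penalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel algorithms for penalized regression face a trade-off. Those that tolerate any division of the sample slow down on ill-conditioned designs, and those that exploit local curvature assume a random division. We consider $n$ independent observations of dimension $p$, divided among $M$ machines by an adversary who sees all of them. For Gaussian and other Hanson–Wright designs with $n\gtrsim Mp$, we give a deterministic algorithm that sends two vectors per round. It solves least squares with any convex penalty to relative accuracy $\varepsilon$ in $O(\log^2M+\log(1/\varepsilon))$ rounds, for every partition and every covariance matrix. It also covers smooth quantile losses. We then determine the optimal trade-off between rounds and bandwidth. With messages of $Lp$ bits, where $\log^8n\le L\le\min\{p,n/(Mp)\}$ and $p$ is a fractional power of $n$, computing the pooled Lasso to statistical precision takes $\Theta(\log n/\log L)$ rounds. The lower bound holds for all protocols. Nearly linear messages therefore require $\Theta(\log n/\log\log n)$ rounds even with two machines, where a random partition requires $O(1)$.

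## 1 Introduction

A penalized linear model is fitted by solving
$$\hat\beta\in\arg\min_{\beta\in\mathbb R^p}F(\beta),\qquad F=f+P,\qquad f(\beta)=\frac1n\sum_{i=1}^n\mathcal L(y_i-x_i^\top\beta),\tag{1}$$
where $\mathcal L$ is a loss and $P$ is a penalty. When the sample is stored on $M$ machines, the data take the form
$$y=(y_1^\top,\dots,y_M^\top)^\top,\qquad X=(X_1^\top,\dots,X_M^\top)^\top,\tag{2}$$
with $n_m$ rows on machine $m$. The analyst seldom chooses these blocks. Records may be grouped by region, by date, or by the response itself.

The consensus ADMM algorithms of Boyd et al. (2011) and Yu et al. (2017) produce iterates that depend on (2). Wu et al. (2023) proposed a linearized ADMM (LADMM) whose iterates, for a given linearization constant, are the same for all partitions. They called this property partition-insensitivity. It is obtained by replacing $X^\top X$ with a multiple of the identity, which discards the curvature of the problem.

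The methods of Shamir et al. (2014), Zhang and Xiao (2015) and Jordan et al. (2019) keep the curvature by using a local Hessian in place of the pooled one. Their fast rates rely on similar blocks, and so in practice on a random partition. Splitting on one binary covariate is enough to make every local Gram matrix of a model with an intercept singular.

This raises the question of how many rounds an arbitrary partition really costs, and whether the condition number must be part of that cost. We answer it with three results.

- **No dependence on the condition number.** For every partition, the Gram matrix of the largest block is inaccurate in only $O(\log M)$ directions. An algorithm can correct these directions as it meets them (Theorem 1).
- **The pooled curvature can be recovered.** From summed messages of nearly linear size, the central machine obtains a spectral approximation of the whole matrix $X^\top X$ (Theorem 2).
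- **The optimal number of rounds.** With $Lp$-bit messages, $O(\log n/\log L)$ rounds suffice for least squares with any convex penalty. For the Lasso no protocol does better, whatever its messages and local computing power (Theorems 3 and 4).

Section 2 describes the setting and the structure of local Gram matrices. Section 3 presents the algorithms, the lower bound and a comparison with earlier methods. Section 4 discusses the scope of the results. All proofs are in the Appendix.

## 2 Preliminary

We write $H=X^\top X/n$ and $\|u\|_A^2=u^\top Au$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values. The letter $C$ denotes an absolute constant that may change between lines.

### 2.1 Losses and Penalties

The loss $\mathcal L$ is convex, nonnegative and coercive, and $\mathcal L'$ is 1-Lipschitz. After rescaling, this includes the Huber loss, asymmetric least squares and both smooth quantile losses of Wu et al. (2023). By least squares we mean $\mathcal L(u)=u^2/2$.

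The penalty is convex, lower semicontinuous and nonnegative, with $P(0)=0$. Nonconvex penalties are treated in Remark 1. The *Lasso* is least squares with $P(\beta)=\|\beta\|_1$. Its tuning parameter is absorbed in the scale of $X$.

### 2.2 Partitions and Communication

A partition has at most $M$ nonempty blocks. It may depend on the entire sample and on additional randomness, but not on the random bits of the algorithm. The block sizes are known, and machine 1, which holds a largest block, acts as the central machine.

In one *round*, the central machine broadcasts a message and each local machine replies. A general *protocol* may compute each message in any way from the sender's data, shared random bits and all earlier messages. The central machine produces the output. Our algorithms use only the sum of the replies.

### 2.3 The Local Gram Matrix

**Condition A.** The rows $x_i$ are i.i.d., and $\Sigma=\mathbb Exx^\top$ is positive definite. For some $b\ge1$, the vector $z=\Sigma^{-1/2}x$ satisfies
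$$\mathbb E\exp\{z^\top Zz-\operatorname{tr}Z\}\le\exp\{b^2\|Z\|_F^2\}\quad\text{for all symmetric }Z\text{ with }\|Z\|\le1/b.$$

This is the Hanson–Wright inequality. It holds for invertible linear images of vectors with independent standardized sub-Gaussian coordinates (Rudelson and Vershynin, 2013), and under convex concentration (Adamczak, 2015). It places no restriction on the conditioning of $\Sigma$ or on $y$.

The central machine starts from
$$\hat H_0=X_1^\top X_1/n_1+\xi I,\qquad 0\le\xi\le\lambda_{\min}(H)/n,$$
where $\xi$ serves only to make $\hat H_0$ invertible. Its relative error is
$$E=H^{-1/2}(\hat H_0-H)H^{-1/2}.$$

**Lemma 1.** *Assume Condition A and $n\ge Cb^2Mp$. With probability at least $1-e^{-p}$, we have $\Sigma/2\preceq H\preceq2\Sigma$ and, simultaneously for all partitions and all $j\le p$,*
$$\sigma_j(E)\le Cb\left\{\sqrt{\frac{Mp}{n}}+\sqrt{\frac{\log(eM)}{j}}+\frac{\log(eM)}{j}\right\}.\tag{3}$$

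The reason is that a partition carries only $\log M$ nats of information per observation, which cannot distort many directions at once. Related facts about large subsets appear in robust statistics (Steinhardt et al., 2018) and in the estimation of truncated Gaussians (Daskalakis et al., 2018).

## 3 The Parallel Algorithms

Suppose that the central machine has broadcast the columns of a matrix $V$ and received $Y=HV=\sum_mX_m^\top X_mV/n$. It can then form the $H$-orthogonal projector $\Pi=V(V^\top Y)^+Y^\top$ onto the range of $V$, and the positive definite matrix
$$\hat H(V)=Y(V^\top Y)^+Y^\top+(I-\Pi)^\top\hat H_0(I-\Pi).$$
This is the multiple-secant DFP formula (Schnabel, 1983). Since $H=\Pi^\top H\Pi+(I-\Pi)^\top H(I-\Pi)$, it satisfies
$$\hat H(V)-H=(I-\Pi)^\top(\hat H_0-H)(I-\Pi).\tag{4}$$

### 3.1 An Algorithm with Two Vectors per Round

> **Algorithm 1.** Start with $\beta^0=0$ and $V$ empty, and use one round to collect $f(0)$ and $\nabla f(0)$. For $k=0,\dots,K-1$:
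>
> **Central machine.** Compute and broadcast
> $$s^k=\arg\min_s\left\{\nabla f(\beta^k)^\top s+\tfrac12s^\top\hat H(V)s+P(\beta^k+s)\right\}.$$
> **Local machines.** Return the local summands of $Hs^k$, $\nabla f(\beta^k+s^k)$ and $f(\beta^k+s^k)$.
>
> **Central machine.** Append $s^k$ to $V$. Set $\beta^{k+1}=\beta^k+s^k$ if this does not increase $F$, and $\beta^{k+1}=\beta^k$ otherwise. Announce the choice with the next broadcast.

Let $\Delta_k=F(\beta^k)-F(\hat\beta)$ and $\mathcal S=\{F\le F(0)\}$. For a sufficiently large $C$, define
$$\delta_K^2=Cb^2\left\{\frac{Mp}{n}+\frac{\log^2(eMK)}{K}\right\}.$$

**Theorem 1.** *On the event of Lemma 1, the following hold for every $y$, every partition and every $K$ with $\delta_K\le1/4$.*

*(a) For least squares, $\Delta_K\le(2\delta_K^2)^{K/2}\Delta_0$.*

*(b) If $f-\frac\alpha2\|\cdot\|_H^2$ is convex on $\mathcal S$ for some $\alpha>0$, then $\Delta_K\le(1+\alpha/4)^{-K/2}\Delta_0$.*

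*(c) For every loss, $\Delta_K\le25R^2/K$, where $R$ is the diameter of $\mathcal S$ in $\|\cdot\|_H$.*

For fixed $b$, the condition $\delta_K\le1/4$ holds once $n\gtrsim Mp$ and $K\gtrsim\log^2(eM)$. The quantities $\alpha$ and $R$ are measured on the fitted values, so none of these bounds involves the condition number of $X$.

**Remark 1.** For a nonconvex penalty such as SCAD or MCP, replace $\hat H(V)$ by $2\hat H(V)$. Take for $s^k$ any stationary point of the central problem whose value is no larger than the value at $s=0$. Under the same conditions, some iterate $\beta^k$ with $k\le K$ has a limiting subgradient $g\in\partial F(\beta^k)$ with $\|g\|_{H^{-1}}^2\le50F(0)/K$.

### 3.2 Recovering the Pooled Gram Matrix

With $r\le p$ vectors per round, all large errors of $\hat H_0$ can be removed in advance. Choose $\sigma$ such that
$$Cb\left\{\sqrt{Mp/n}+\log(eM)/\sqrt r\right\}\le\sigma\le1/256,\tag{5}$$
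and put $t=\lceil32\log n/\log(1/\sigma)\rceil$.

> **Algorithm 2.** The central machine draws $V_0\in\mathbb R^{p\times r}$ with independent $N(0,\hat H_0^{-1})$ columns. For $i=0,\dots,t$, it broadcasts $V_i$, receives $HV_i$, and sets $V_{i+1}=\hat H_0^{-1}HV_i-V_i$. It returns $\hat H=\hat H(V_t)$.

This is randomized subspace iteration (Halko et al., 2011) for the pair $(H,\hat H_0)$.

**Theorem 2.** *On the event of Lemma 1, for each partition, with probability at least $1-2/n$ over $V_0$,*
$$(1-2\sqrt\sigma)H\preceq\hat H\preceq(1+2\sqrt\sigma)H.$$

**Remark 2.** The LADMM of Wu et al. (2023), with augmentation parameter $\mu$, uses the proximal matrix $S=\eta I-\mu X^\top X$, where $\eta=\mu\sum_m\|X_m\|^2$. Theorem 2 allows the choice $S=\mu n\hat H/(1-2\sqrt\sigma)-\mu X^\top X$ with the same local updates. It satisfies $0\preceq S\preceq5\sqrt\sigma\,\mu X^\top X$, so the proximal term is small relative to the term that it linearizes.

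### 3.3 The Optimal Number of Rounds

We next bound the accuracy that any protocol can reach in $K$ rounds.

**Theorem 3.** *There is an absolute constant $C_1$ with the following property. Let $K\ge1$, $L\ge1$, $p\ge3$, and put*
$$\Lambda=2KL\log p,\qquad\varepsilon_K=\Lambda^{-C_1K}.$$
*Suppose $\Lambda^{C_1}\le p$ and $\sqrt{p/n}\le\varepsilon_K$. For every $K$-round protocol on two machines with $Lp$-bit messages, there is a law of $(x,y)$ such that:*

*(i) the law is an equal mixture of two Gaussians, Condition A holds with $b=6$, $\mathbb Ey^2=1$, and the eigenvalues of $\Sigma$ lie in $[n^{-C_1},n^{C_1}]$;*

*(ii) if observations are stored according to their mixture component, the output $\tilde\beta$ and the pooled Lasso $\hat\beta$ satisfy $\mathbb P(\|\tilde\beta-\hat\beta\|_H\le\varepsilon_K)\le1/4$.*

The obstacle in the proof is Lemma 1 itself: the two machines can differ substantially in only a few directions. We place a long random table in those directions on each machine. The Lasso solution then follows a chain of short addresses. Each address selects parts of both tables, and these parts decrypt the next address. A link of the chain reduces the signal by a factor of only $\Lambda^{O(1)}$, while an exchange of messages can advance by at most one link.

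To state the resulting complexity, fix $b\ge6$, $\nu\ge C_1$ and $\gamma\in(0,1/2)$. Consider the laws that satisfy Condition A, $\mathbb Ey^2\le1$ and $n^{-\nu}I\preceq\Sigma\preceq n^\nu I$. Let $K^*$ be the least positive number of rounds in which a protocol with $Lp$-bit messages achieves
$$\mathbb P(\|\tilde\beta-\hat\beta\|_H\le\varepsilon)\ge0.9$$
for the Lasso, under i.i.d. sampling from every such law and under every partition rule.

**Theorem 4.** *Suppose that*
$$n^\gamma\le p\le n^{1-\gamma},\qquad\log^8n\le L\le p,\qquad2\le M\le\frac{n}{Lp},\qquad n^{-\nu}\le\varepsilon\le n^{-\gamma/2}.$$
*For all large $n$, with constants depending only on $b,\nu,\gamma$,*
$$K^*\asymp\frac{\log n}{\log L}.$$
*The upper bound holds for least squares with every convex penalty of Section 2.1.*

The range of $\varepsilon$ includes the statistical precision $\sqrt{p/n}$. Polylogarithmic $L$ gives $K^*\asymp\log n/\log\log n$, and a bounded number of rounds requires $L=n^{\Omega(1)}$.

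### 3.4 Comparison with Other Parallel Algorithms

- **First-order methods.** LADMM and accelerated gradient methods work for all partitions. With condition number $\kappa$, the accelerated rate is $O(\sqrt\kappa\log(1/\varepsilon))$. Arjevani and Shamir (2015) showed that it is optimal for unrelated local objectives, within a broad class of algorithms. Theorem 1 shows that dividing a sample that satisfies Condition A with $n\gtrsim Mp$ cannot create this dependence on $\kappa$.

- **Local Hessian methods.** For a random partition, $\|E\|=O(\sqrt{Mp/n})$. Steps preconditioned by $\hat H_0$, as in Jordan et al. (2019), then need $O(\log n/\log(n/(Mp)))$ rounds. This is $O(1)$ for $M=2$ in the setting of Theorem 4. Theorem 3 shows that no method with nearly linear messages extends this guarantee to all partitions.

- **Gram matrices and pilot samples.** Goldstein et al. (2016) aggregate $X^\top X$, Pan et al. (2022) collect a random pilot sample, and Ghadiri et al. (2024) use sampled rows as a preconditioner. These methods tolerate arbitrary storage, but move on the order of $p^2$ numbers or more. With $M$ fixed and $L$ polylogarithmic, our total is $p\,\mathrm{polylog}(n)$ bits.

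- **Lower bounds.** The multi-round bounds of Arjevani and Shamir (2015) restrict the operations of the algorithm, and their unrestricted bound concerns one round. Theorem 3 allows all protocols and uses an i.i.d. pooled sample. Its chain of addresses follows the idea of pointer chasing (Nisan and Wigderson, 1993). Its keys come from the bounded-storage cipher analyzed by Dziembowski and Maurer (2004). Hypercontractivity was used for a related extractor by Gavinsky et al. (2007), and the encoding of Boolean computation by linear inequalities goes back to Dobkin et al. (1979).

## 4 Conclusion and Discussion

An arbitrary partition of an i.i.d. sample does not force the condition number into the round complexity of penalized regression. It does have a cost, which for the Lasso is $\Theta(\log n/\log L)$ rounds. The iterates of our algorithms depend on the partition, but the outputs agree with the pooled estimator to the requested accuracy.

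We count only communication, and the central machine solves a $p$-dimensional penalized quadratic problem at each step. The upper bounds need $n\gtrsim Mp$, so they do not cover $p>n$. The hard instances are Gaussian mixtures with polynomial condition number, and their Lasso solutions are dense. We do not know whether the same lower bound holds for an exactly Gaussian design or for a bounded condition number.

## References

Adamczak, R. (2015). A note on the Hanson–Wright inequality for random vectors with dependencies. *Electron. Commun. Probab.* 20.

Arjevani, Y. and Shamir, O. (2015). Communication complexity of distributed convex learning and optimization. *NeurIPS*.

Boyd, S., Parikh, N., Chu, E., Peleato, B. and Eckstein, J. (2011). Distributed optimization and statistical learning via the alternating direction method of multipliers. *Found. Trends Mach. Learn.* 3.

Daskalakis, C., Gouleakis, T., Tzamos, C. and Zampetakis, M. (2018). Efficient statistics, in high dimensions, from truncated samples. *FOCS*.

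Dobkin, D., Lipton, R. and Reiss, S. (1979). Linear programming is log-space hard for P. *Inform. Process. Lett.* 8.

Dziembowski, S. and Maurer, U. (2004). Optimal randomizer efficiency in the bounded-storage model. *J. Cryptology* 17.

Gavinsky, D., Kempe, J., Kerenidis, I., Raz, R. and de Wolf, R. (2007). Exponential separations for one-way quantum communication complexity, with applications to cryptography. *STOC*.

Ghadiri, M., Lee, Y. T., Padmanabhan, S., Swartworth, W., Woodruff, D. and Ye, G. (2024). Improving the bit complexity of communication for distributed convex optimization. arXiv:2403.19146.

Goldstein, T., Taylor, G., Barabin, K. and Sayre, K. (2016). Unwrapping ADMM: efficient distributed computing via transpose reduction. *AISTATS*.

Halko, N., Martinsson, P. and Tropp, J. (2011). Finding structure with randomness. *SIAM Rev.* 53.

Jordan, M., Lee, J. and Yang, Y. (2019). Communication-efficient distributed statistical inference. *J. Amer. Statist. Assoc.* 114.

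Nisan, N. and Wigderson, A. (1993). Rounds in communication complexity revisited. *SIAM J. Comput.* 22.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Pan, R., Ren, T., Guo, B., Li, F., Li, G. and Wang, H. (2022). A note on distributed quantile regression by pilot sampling and one-step updating. *J. Bus. Econom. Statist.* 40.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18.

Schnabel, R. (1983). Quasi-Newton methods using multiple secant equations. Technical report, University of Colorado.

Shamir, O., Srebro, N. and Zhang, T. (2014). Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*.

Steinhardt, J., Charikar, M. and Valiant, G. (2018). Resilience: a criterion for learning in the presence of arbitrary outliers. *ITCS*.

Winther, R. (1980). Some superlinear convergence results for the conjugate gradient method. *SIAM J. Numer. Anal.* 17.

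Wu, X., Jiang, J. and Zhang, Z. (2023). Partition-insensitive parallel ADMM algorithm for high-dimensional linear models. arXiv:2308.14557.

Yu, L., Lin, N. and Wang, L. (2017). A parallel algorithm for large-scale nonconvex penalized quantile regression. *J. Comput. Graph. Statist.* 26.

Zhang, Y. and Xiao, L. (2015). DiSCO: distributed optimization for self-concordant empirical loss. *ICML*.

## Appendix

## A Proof of Lemma 1

For a nonempty set $J$ of rows, let $D_J=|J|^{-1}\sum_{i\in J}z_iz_i^\top-I$. Let $\mathcal Z_j$ be the set of symmetric matrices of rank at most $j$ and operator norm at most one. Then
$$j\sigma_j(D_J)\le\sup_{Z\in\mathcal Z_j}\langle D_J,Z\rangle.$$

Each $Z\in\mathcal Z_j$ has the form $UV^\top$ with $p\times j$ factors of norm at most one. Volume bounds therefore give a $1/4$-net of $\mathcal Z_j$, in operator norm, with at most $e^{Cpj}$ points. The difference between $Z$ and its nearest net point is a sum of two elements of $\frac14\mathcal Z_j$. So the supremum is at most twice the maximum over the net.

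Fix $J$ and $Z\in\mathcal Z_j$. For $0<\theta\le1/b$, Condition A and Markov's inequality show that $\langle D_J,Z\rangle\le b^2\theta j+u/(\theta|J|)$ with probability at least $1-e^{-u}$. Put $v=u/(j|J|)$ and $\theta=\min(1,\sqrt v)/b$. This gives
$$\langle D_J,Z\rangle\le2bj(\sqrt v+v).\tag{6}$$

There are at most $(en/l)^l$ sets of size $l$. With $u=C\{pj+|J|\log(en/|J|)\}$, inequality (6) holds for all $J$, all $j$ and all net points, outside an event of probability $e^{-p}/2$. If $|J|\ge n/M$, then $v\le C\{Mp/n+\log(eM)/j\}$.

Apply (6) once more with $J=\{1,\dots,n\}$, $j=1$ and $u=Cp$. Outside another event of probability $e^{-p}/2$,
$$\|\Sigma^{-1/2}H\Sigma^{-1/2}-I\|\le Cb\sqrt{p/n}\le1/2.$$
For the largest block $J$, it follows that $\sigma_j(E)\le2\sigma_j(D_J)+Cb\sqrt{p/n}+1/n$. This proves (3). ∎

## B Proof of Theorems 1 and 2

Formula (4) is invariant under a linear change of coordinates. In this section we use coordinates in which $H=I$. Then $\hat H_0=I+E$, the projector $\Pi$ is orthogonal, and
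$$\hat H(V)-I=(I-\Pi)E(I-\Pi).$$

### B.1 Proof of Theorem 1

Let $\Pi_k$ and $\hat H_k$ be the matrices used to compute $s^k$. Let $u_k$ be the unit vector along $(I-\Pi_k)s^k$, or zero if that vector vanishes. Then
$$\|(\hat H_k-I)s^k\|\le\|Eu_k\|\,\|s^k\|.$$
Each $s^k$ is appended to $V$, so the nonzero $u_k$ are orthonormal. By (3),
$$\sum_{k<K}\|Eu_k\|^2\le\sum_{j\le\min(K,p)}\sigma_j(E)^2\le K\delta_K^2/2.$$
Hence at least $K/2$ steps satisfy $\|(\hat H_k-I)s^k\|\le\delta_K\|s^k\|$. Call these steps *good*. A similar mechanism gives superlinear convergence of conjugate gradients under Hilbert–Schmidt perturbations (Winther, 1980).

Consider a good step, and write $s=s^k$. Optimality gives $-\nabla f(\beta^k)-\hat H_ks\in\partial P(\beta^k+s)$. Convexity of $P$ and 1-smoothness of $f$ then yield
$$F(\beta^k+s)\le F(\beta^k)-s^\top\hat H_ks+\tfrac12\|s\|^2\le F(\beta^k)-\tfrac14\|s\|^2.\tag{7}$$
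The step is therefore accepted, and $\|s\|^2\le4(\Delta_k-\Delta_{k+1})$.

We can write $\nabla f(\beta^k+s)-\nabla f(\beta^k)=\bar Hs$ with $0\preceq\bar H\preceq I$. Thus
$$g=(\bar H-\hat H_k)s\in\partial F(\beta^{k+1}),\qquad\|g\|\le\tfrac54\|s\|.$$
Steps that are not good never increase $F$, so it suffices to bound the progress of good steps.

(a) Here $\bar H=I$, so $\|g\|\le\delta_K\|s\|$. Strong convexity gives $\Delta_{k+1}\le\|g\|^2/2\le2\delta_K^2\Delta_k$.

(b) We have $\Delta_{k+1}\le\|g\|^2/(2\alpha)\le(4/\alpha)(\Delta_k-\Delta_{k+1})$.

(c) We have $\Delta_{k+1}\le R\|g\|$ and $\|s\|\le R$. With $c=25R^2/4$, this gives $\Delta_{k+1}\le c$ and $\Delta_{k+1}+\Delta_{k+1}^2/c\le\Delta_k$. By induction, the gap after $j$ good steps is at most $2c/j$. Taking $j\ge K/2$ completes the proof. ∎

For Remark 1, the decrease of the modified central objective gives (7) directly. Some good step therefore has $\|s\|^2\le8F(0)/K$. At that step, $g=(\bar H-2\hat H_k)s$ is a subgradient of norm at most $\frac52\|s\|$.

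### B.2 Proof of Theorem 2

Let $(e_j,w_j)$ be orthonormal eigenpairs of $E$, ordered by decreasing $|e_j|$. Since $n_1\ge n/M$, we have $-1<e_j\le M$. By (3) and (5), $|e_j|\le\sigma$ for $j>r$. Put $f_j=-e_j/(1+e_j)$. Then
$$V_t=\sum_jf_j^t(1+e_j)^{-1/2}w_jg_j^\top,$$
where the $g_j$ are the rows of a standard Gaussian $p\times r$ matrix $G$.

Let $G_1$ consist of the first $r$ rows of $G$. The norm of each column of $G_1^{-1}$ is distributed as $1/|N(0,1)|$. Hence, with probability at least $1-2/n$, we have $\|G\|_F\le n^2$ and $\|G_1^{-1}\|_F\le n^3$.

If $|e_j|>\sqrt\sigma$, then $j\le r$ and $|f_j|\ge\sqrt\sigma/2$. For $i>r$ we have $|f_i|\le2\sigma$. Multiplying $V_t$ by the $j$th column of $G_1^{-1}$ removes the components along $w_i$ for all $i\le r$ other than $j$. Therefore
$$\|(I-\Pi)w_j\|\le2\sqrt{M+1}\,n^5(4\sqrt\sigma)^t\le n^6\sigma^{t/4}\le n^{-2}.$$
Splitting the spectrum of $E$ at $\sqrt\sigma$ gives
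$$\|(I-\Pi)E(I-\Pi)\|\le\sqrt\sigma+pMn^{-4}\le2\sqrt\sigma.\qquad∎$$

## C Proof of Theorem 3

The proof has four steps.

- First, we show that a key read from a long table at a random address stays almost uniform after limited communication.
- Second, we show that a chain of such keys cannot be followed faster than one link per exchange.
- Third, we construct a convex objective whose minimizer follows the chain.
- Finally, we realize this objective as a Lasso with a design satisfying Condition A.

Notation introduced in this section is local to it. Put
$$T=2K+1,\qquad k=T+\lceil\log_2p\rceil+5,\qquad q=\lceil4TLp\rceil.$$
Let $m=2^d$ be the largest power of two not exceeding $p/(50Tk^2)$, and put
$$D=\lceil4q/m\rceil,\qquad N=Dm,\qquad\ell=k(D+d).$$
Then $T,k,\ell\le\Lambda^C$. For large $C_1$, the assumption $\Lambda^{C_1}\le p$ ensures $\ell\le m$.

### C.1 Keys

A *table* $W$ consists of $k$ rows $W_r\in\{\pm1\}^{N+m}$, indexed from zero. An *address* is a vector $s\in\{0,\dots,N-1\}^k$. The corresponding *key* is the vector in $\{\pm1\}^m$ with entries
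$$\operatorname{key}(W,s)_i=\prod_{r=1}^kW_r(s_r+i),\qquad0\le i<m.$$
The next lemma is a version of the security bound of Dziembowski and Maurer (2004). We include a short proof.

**Lemma 2.** *Let $W$ be a uniform table, conditioned on an event $\mathcal A$ of probability at least $2^{-q}$. The total variation distance of $\operatorname{key}(W,s)$ from uniform, averaged over all $s$, is at most $m2^{-k}$.*

*Proof.* The distance is at most
$$\frac12\sum_{i<m}\mathbb E\Big[\big|\mathbb E(\operatorname{key}_i\mid\operatorname{key}_{<i},\mathcal A)\big|\ \Big|\ \mathcal A\Big].$$
Fix $i$. Let $g_s$ be the sign of the inner expectation, viewed as a function of $\operatorname{key}(W,s)_{<i}$ and set to zero where undefined. Define
$$\Psi=N^{-k}\sum_sg_s\prod_rW_r(s_r+i).$$
The average over $s$ of the $i$th summand equals $\mathbb E(\Psi\mid\mathcal A)$. By Hölder's inequality this is at most $2\|\Psi\|_q$, where the norm refers to the unconditioned table.

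Let $\Psi_{s_1,\dots,s_r}$ be the same average with the first $r$ coordinates of $s$ fixed. It equals $W_r(s_r+i)$ times a function of the other rows and the earlier entries of row $r$. For a uniform sign $\epsilon$ independent of $(U,U')$, the two-point hypercontractive inequality (O'Donnell, 2014, Chapters 9–10) gives
$$\|U+\epsilon U'\|_q^2\le\|U\|_q^2+(q-1)\|U'\|_q^2.$$
Applying it successively along row $r$ yields
$$\|\Psi_{s_1,\dots,s_{r-1}}\|_q^2\le\frac qN\max_{s_r}\|\Psi_{s_1,\dots,s_r}\|_q^2.$$
Since $N\ge4q$, we obtain $\|\Psi\|_q\le2^{-k}$. Summing over $i$ proves the lemma. ∎

### C.2 A Chain of Addresses

We encode an address $s$ by a vector $z(s)\in\{\pm1\}^\ell$. For each $r$, write $s_r=jm+o$ with $0\le o<m$. Record a *selector* in $\{\pm1\}^D$ whose only $+1$ is in position $j$, together with the $d$ binary digits of the *offset* $o$. Let $\bar z(s)\in\{\pm1\}^m$ repeat $z(s)$ cyclically.

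Alice holds tables $A=(A_1,\dots,A_T)$ and Bob holds $A'=(A'_1,\dots,A'_T)$. These tables and the addresses $s^1,\dots,s^{T+1}$ are independent and uniform. With coordinatewise products, put
$$a_t=\operatorname{key}(A_t,s^t),\qquad a_t'=\operatorname{key}(A_t',s^t),\qquad c_t=a_ta_t'\,\bar z(s^{t+1}).\tag{8}$$
The address $s^1$ and the vectors $c=(c_1,\dots,c_T)$ are public. In an *exchange*, both players simultaneously send $Lp$ bits.

**Lemma 3.** *After $T-1$ exchanges, neither player can output $s^{T+1}$ with probability greater than $1/16$.*

*Proof.* We may fix the random bits of the protocol. Let $\mathbb P_t$ be the law under which $c_1,\dots,c_t$ follow (8), while the remaining $c_u$ are independent and uniform. The true law is $\mathbb P_T$, and
$$\frac{d\mathbb P_t}{d\mathbb P_{t-1}}=2^m\,\mathbf 1\{c_t=a_ta_t'\bar z(s^{t+1})\}.$$

A player's *view at time $j$* consists of that player's tables, $c$, all addresses, and the first $j$ exchanges. The hidden addresses are included only for the analysis. Let $\tau_t$ be the larger, over the two players, of the total variation distances between the views at time $t-1$ under $\mathbb P_{t-1}$ and $\mathbb P_t$. The other player's first key is uniform, so $\tau_1=0$.

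Let $t\ge2$. Let $\mathcal A$ be the set of inputs of Alice that are consistent with her first $t-1$ messages and with the keys $a_1,\dots,a_{t-1}$. Let $e$ be the distance from uniform of the $t$th key, at address $s^t$, of a uniform element of $\mathcal A$. Define $\mathcal A'$ and $e'$ in the same way for Bob.

Under $\mathbb P_{t-1}$, condition on $c$, all addresses, the first $t-1$ exchanges and both players' first $t-1$ keys. The pair $(A,A')$ is then uniform on $\mathcal A\times\mathcal A'$. Let $h$ be the conditional density of $a'_t$ with respect to the uniform law. The likelihood ratio of Alice's view is $h(c_ta_t\bar z(s^{t+1}))$.

The function $(1-h)_+$ takes values in $[0,1]$ and has mean $e'$ under the uniform law. Also, $a_t$ is within distance $e$ of uniform. The same reasoning applies to Bob, so
$$\tau_t\le\mathbb E_{t-1}(e+e').\tag{9}$$

Alice computes her $(t-1)$th message before she receives Bob's. Hence $e$ is a function of her view at time $t-2$, and
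$$\mathbb E_{t-1}e\le\tau_{t-1}+\mathbb E_{t-2}e.$$

Under $\mathbb P_{t-2}$, the input $A$ is uniform given $c$ and the addresses, because Bob's keys are uniform. Given these quantities, $\mathcal A$ is one of at most $2^{T(2Lp+m)}\le2^{q-k}$ sets, and it contains $A$. Its density is therefore below $2^{-q}$ with probability at most $2^{-k}$. Moreover, $s^t$ is independent of $\mathcal A$ under $\mathbb P_{t-2}$. Lemma 2 gives $\mathbb E_{t-2}e\le(m+1)2^{-k}$.

The same bounds hold for $e'$. Thus (9) yields
$$\tau_t\le2\tau_{t-1}+2(m+1)2^{-k},\qquad\text{so}\qquad\tau_T\le2^{T-k}(m+1)\le1/32.$$
Under $\mathbb P_{T-1}$, the output is independent of $s^{T+1}$. The success probability under $\mathbb P_T$ is therefore at most $N^{-k}+1/32\le1/16$. ∎

### C.3 A Convex Objective That Follows the Chain

**The circuit.** We use one type of gate on $\pm1$ values. It has inputs $u,u'$, a control $g$ and an output $o$, where $o=u$ if $g=1$ and $o=u'$ if $g=-1$. Taking $u'=-u$ gives the product $ug$.

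Layer $t$ has address wires $z_t\in\mathbb R^\ell$, with intended value $z(s^t)$. The wires $z_1$ are constants. For each of the $2k$ rows of $A_t$ and $A_t'$, the layer also has data wires $v\in\mathbb R^{2m}$.

For such a row, let $U\in\{\pm1\}^{2m\times D}$ have as its $j$th column the entries $jm,\dots,jm+2m-1$ of the row. Let $z^{\rm sel}$ be the selector in $z_t$ for that row. The intended value of $v$ is the selected column of $U$. Thus $U(\mathbf 1+z^{\rm sel})=2v$ at the intended values.

Each $v$ passes through $d$ levels of at most $2m$ gates. Level $j$ shifts the vector by $2^j$ places or leaves it unchanged, according to digit $j$ of the offset. For each $i<m$, a chain of $2k$ gates then multiplies the constant $c_{t,i}$ by the $i$th entries of the $2k$ shifted vectors. The output of this chain is the wire of $z_{t+1}$ with index $i\bmod\ell$.

By (8), the intended values satisfy all gates. Each layer has $4km$ data wires and at most $6kmd$ gates. The circuit depends only on public information.

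**The penalty.** Let $\beta$ collect a coordinate $\beta_0$ and all nonconstant wires, and replace each constant $\pm1$ by $\pm\beta_0$. To each gate attach the four linear forms
$$\beta_0-g\pm(o-u),\qquad\beta_0+g\pm(o-u').$$
To each data wire attach the two forms $\beta_0\pm v_i$. Let $\Phi_t$ be the list of forms of layer $t$.

Take $\beta_0=1$ for now. The forms of a gate sum to 4, and those of a data wire sum to 2. Call the amount by which the sum of their absolute values exceeds this number the *violation*. Violations are nonnegative and vanish at the intended values, which we mark by $\circ$.

If $g^\circ=1$, the first two forms give $|o-u|\le1-g+\text{violation}$. The case $g^\circ=-1$ is symmetric. Hence
$$|o-o^\circ|\le(\text{error of the input selected by }g^\circ)+|g-g^\circ|+\text{violation}.$$

Let $Z_t=\|z_t-z_t^\circ\|_1$, so that $Z_1=0$. Let $Y_t$ be the total absolute error of the data wires of layer $t$, and let $J_t$ be the total violation of its gates. Distinct gates in one shift level select distinct inputs, and each wire of $z_{t+1}$ is the output of at least $m/(2\ell)$ chains. Summing the last inequality through the layer gives
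$$\frac m{2\ell}Z_{t+1}\le Y_t+J_t+4mZ_t.\tag{10}$$

**The objective.** Put $\Gamma=512T\ell^3$, $\theta=1/(3\Gamma\ell)$, $\rho_t=\theta^{t+1}$ and $\lambda_t=4\rho_t/m$. Define
$$Q(\beta)=\sum_{t\le T}\frac{\rho_t}m\sum_{\text{rows}}\|v-U(\beta_0\mathbf 1+z^{\rm sel})\|^2+\Gamma\sum_{t\le T+1}\rho_t(\beta_0^2+\|z_t\|^2),$$
$$G(\beta)=(1-\beta_0)^2+Q(\beta)+\sum_{t\le T}\lambda_t\sum_{\phi\in\Phi_t}|\phi(\beta)|.$$
Let $\beta^\circ$ be the intended assignment, with $\beta_0^\circ=1$.

**Lemma 4.** *We have $G(\beta^\circ)\le2\theta$. Whenever $0<\beta_0\le2$,*
$$G(\beta)-G(\beta_0\beta^\circ)\ge\beta_0^2\rho_{T+1}\left\|z_{T+1}/\beta_0-z(s^{T+1})\right\|_1.$$

*Proof.* At $\beta^\circ$, the terms with index $t$ sum to at most
$$\rho_t\{4k+\Gamma(1+\ell)+96kd+32k\}\le3\Gamma\ell\rho_t=\theta^t.$$
This proves the first claim.

For the second, evaluate all errors and violations at $\beta/\beta_0$. Let $h=U(\mathbf 1+z^{\rm sel})$, so that $h^\circ=2v^\circ$. Convexity of the square gives
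$$(v_i-h_i)^2-1\ge2(1-v_i^\circ v_i)-2|h_i-h_i^\circ|.$$
Here $1-v_i^\circ v_i$ is at least $|v_i-v_i^\circ|$ minus the violation of that wire. Also, $|h_i-h_i^\circ|$ is at most the $\ell_1$ error of the selector. Finally, $\|z_t\|^2-\|z_t^\circ\|^2\ge-2Z_t$.

In $G/\beta_0^2$, each violation has weight $\lambda_t/\beta_0\ge2\rho_t/m$. This cancels the violations of the data wires subtracted above, and leaves
$$\frac{G(\beta)-G(\beta_0\beta^\circ)}{\beta_0^2}\ge\sum_{t\le T}\frac{2\rho_t}m(Y_t+J_t)-(8+2\Gamma)\sum_{t\le T+1}\rho_tZ_t.$$
By (10) and the identity $\rho_t/\ell=3\Gamma\rho_{t+1}$, the right side is at least
$$(\Gamma-16)\sum_{t=2}^{T+1}\rho_tZ_t\ge\rho_{T+1}Z_{T+1}.\qquad∎$$

### C.4 Realization as a Lasso

**The population problem.** Introduce a coordinate $w_\phi$ for every form. The total number of coordinates is at most $42Tkmd+1\le p$. Pad $\beta$ with unused coordinates, of intended value zero, so that $(\beta,w)\in\mathbb R^p$. With $\omega=\rho_{T+1}/(100p)$, define
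$$\tilde Q(\beta,w)=Q(\beta)+\omega^{-1}\sum_\phi(w_\phi-\phi(\beta))^2+\omega\|\beta\|^2,$$
$$\tilde G(\beta,w)=(1-\beta_0)^2+\tilde Q(\beta,w)+\sum_t\lambda_t\sum_{\phi\in\Phi_t}|w_\phi|+\omega\|\beta\|_1.$$

Completing the square shows that $\tilde G(\beta,w)\ge G(\beta)-p\omega$. At $\beta=u\beta^\circ$ with $0\le u\le2$ and $w_\phi=\phi(\beta)$, we have $\tilde G\le G+6p\omega$. The minimizer $\vartheta^*=(\beta^*,w^*)$ of $\tilde G$ therefore satisfies
$$G(\beta^*)\le G(u\beta^\circ)+0.07\rho_{T+1}\qquad(0\le u\le2).$$

Taking $u=1$ gives $\beta_0^*\in[1/2,3/2]$. Taking $u=\beta_0^*$ and applying Lemma 4, we find that the block $z_{T+1}$ of $\beta^*$ has signs $z(s^{T+1})$ and entries of magnitude at least $1/3$. Since $\tilde Q\ge9\rho_{T+1}\|z_{T+1}\|^2$,
$$\tilde Q(\vartheta-\vartheta^*)<\rho_{T+1}\quad\Longrightarrow\quad\text{the signs of }\vartheta\text{ reveal }s^{T+1}.\tag{11}$$

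**The design.** Identify quadratic forms with their matrices, and write $\tilde Q=Q_0+R+R'$. Here $Q_0$ is obtained by setting every $U$ to zero, so it is public. Alice's part is
$$R=\sum_t\frac{\rho_t}m\sum_{\text{rows of }A_t}(\|h\|^2-2v^\top h),\qquad h=U(\beta_0\mathbf 1+z^{\rm sel}),$$
and Bob's part $R'$ is defined in the same way.

The form $R$ vanishes on a subspace of codimension at most $T\ell$, so its rank is at most $2T\ell$. Put $\zeta=1/(8\sqrt{T\ell})$. We have
$$\big|\|h\|^2-2v^\top h\big|\le\zeta\|v\|^2+\frac2\zeta\|h\|^2,\qquad\frac1m\sum_{\text{rows of }A_t}\|h\|^2\le4\ell^2(\beta_0^2+\|z_t\|^2).$$
Since $\Gamma=8\ell^2/\zeta^2$, it follows that $-\zeta Q_0\preceq R\preceq\zeta Q_0$. The same facts hold for $R'$.

Let $y\sim N(0,1)$ and $x=ye_0+x'$, where $e_0$ is the coordinate vector of $\beta_0$. Independently of $y$, draw $x'$ from $N(0,Q_0+2R)$ or $N(0,Q_0+2R')$ with equal probabilities. Then
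$$\Sigma=e_0e_0^\top+\tilde Q,\qquad\mathbb E(y-x^\top\vartheta)^2=(1-\beta_0)^2+\tilde Q(\vartheta).$$
So $\tilde G/2$ is a population Lasso objective with positive weights. A fixed rescaling of the columns makes all weights equal to one. This rescaling preserves signs, prediction norms and Condition A, so we suppress it in the notation.

The two components of $\Sigma^{-1/2}x$ have covariances $I\pm\Xi$, where
$$\Xi=\Sigma^{-1/2}(R-R')\Sigma^{-1/2},\qquad\|\Xi\|_F\le\frac{2\zeta\sqrt{2T\ell}}{1-2\zeta}\le\frac12.$$
For a standard normal $g$ and $|u|\le1/4$, we have $\mathbb Ee^{u(g^2-1)}\le e^{2u^2}$. For $\|Z\|\le1/6$, the expectation in Condition A is therefore at most
$$\cosh\langle\Xi,Z\rangle\,\exp(4.5\|Z\|_F^2)\le\exp(5\|Z\|_F^2).$$
Thus Condition A holds with $b=6$.

Since $1/\theta\le\Lambda^C$, a large $C_1$ gives $45\varepsilon_K<\sqrt{\rho_{T+1}}$. In particular, $\omega\ge1/(100n)$. The forms $\phi$ have bounded coefficients, so the eigenvalues of $\Sigma$ lie between $\omega/(Cp^2)$ and $Cp^2/\omega$ before rescaling. The weights in $\tilde G$ lie in $[\omega,1]$. This proves (i).

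**The reduction.** Let $\hat\vartheta$ be the pooled Lasso. Let $\psi$ be the difference between the empirical and population gradients of the loss at $\vartheta^*$. Monotonicity of the subdifferential of the penalty gives
$$\|\hat\vartheta-\vartheta^*\|_H^2\le\|\psi\|_{\Sigma^{-1}}\|\hat\vartheta-\vartheta^*\|_\Sigma.$$
Because $\mathbb E(y-x^\top\vartheta^*)^2\le1$, the Gaussian fourth-moment formula in each component gives $\mathbb E\|\psi\|_{\Sigma^{-1}}^2\le4.5p/n$. By Lemma 1 and Markov's inequality, with probability at least $0.98$ we have $H\succeq\Sigma/2$ and $\|\hat\vartheta-\vartheta^*\|_\Sigma\le43\sqrt{p/n}$.

On this event, an output within $\varepsilon_K$ of $\hat\vartheta$ in $\|\cdot\|_H$ is within $45\varepsilon_K$ of $\vartheta^*$ in $\|\cdot\|_\Sigma$. By (11), it reveals $s^{T+1}$.

Alice and Bob can draw the mixture labels from shared random bits. Each can then generate their own block, because its law depends only on their own tables and on public information. They simulate the $K$ rounds in $2K=T-1$ exchanges. By Lemma 3, the probability of $\varepsilon_K$-accuracy, averaged over the construction, is at most $1/16+0.02<1/4$. Some instance therefore satisfies (ii). ∎

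## D Proof of Theorem 4

In this section, constants may depend on $b,\nu,\gamma$.

**Lower bound.** Let $K=\lfloor c\log n/\log L\rfloor$ for a small $c>0$. If $K=0$, there is nothing to prove. Otherwise $\Lambda\le L^2$, and
$$\Lambda^{C_1K}\le n^{2cC_1}\le n^{\gamma/2}.$$
Thus $\Lambda^{C_1}\le p$ and $\varepsilon_K\ge\max(\varepsilon,\sqrt{p/n})$. Theorem 3, applied to partitions with two nonempty blocks, gives $K^*>K$.

**Upper bound.** Take $r=\lfloor L/\log^3n\rfloor$, $\sigma=L^{-1/8}$ and $\xi=n^{-\nu-2}$. Condition (5) holds for large $n$, and Algorithm 2 uses $t+1=O(\log n/\log L)$ rounds. Starting from $\beta^0=0$, now iterate
$$\beta^{k+1}=\arg\min_\beta\left\{\nabla f(\beta^k)^\top\beta+\tfrac12\|\beta-\beta^k\|_{\hat H}^2+P(\beta)\right\}.$$
Each step takes one round. The proximal map is nonexpansive in $\|\cdot\|_{\hat H}$, so Theorem 2 gives
$$\|\beta^{k+1}-\hat\beta\|_{\hat H}\le3L^{-1/16}\|\beta^k-\hat\beta\|_{\hat H}.\tag{12}$$
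With probability at least $0.99$, we have $\|\hat\beta\|_H\le2\|y\|/\sqrt n\le20$. Hence $O(\log n/\log L)$ steps reach accuracy $\varepsilon/2$.

**Number of bits.** Let $\eta=n^{-C_2t}$ with $C_2$ large. At the start, each machine rounds $X_m^\top X_m/n$ and $X_m^\top y_m/n$ entrywise to multiples of $\eta$. This changes $H$ by at most $n^C\eta$, and by strong convexity it changes $\hat\beta$ by at most $n^C\eta$. The bounds on $E$ used in Appendix B.2 remain valid.

The central machine rounds each broadcast to the same grid. The replies are then exact for the rounded problem, and their entries are multiples of $\eta^2$. In particular, (4) holds exactly.

Since $\|\hat H_0^{-1}H\|\le n^C$, rounding changes $V_t$ by at most $n^{Ct}\eta$. The coefficient vectors used in Appendix B.2 to approximate the $w_j$ have norm at most $n^{Ct}$. For large $C_2$, the distance bound $n^{-2}$ there becomes at most $2n^{-2}$, which leaves Theorem 2 unchanged. Rounding adds at most $n^C\eta$ to the right side of (12), so the final error is at most $\varepsilon$.

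On the events above, every transmitted number has magnitude at most $n^{Ct}$. It therefore needs $O(t\log n)=O(\log^2n)$ bits. A message contains at most $rp$ numbers, so it has at most $Lp$ bits for large $n$. Outside these events, messages are truncated. The total failure probability is at most $0.01+e^{-p}+2/n<0.1$. ∎
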